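\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand\nat{\mathbb{N}}
\newcommand\N{\mathfrak{N}}
\newcommand\M{\mathcal{M}}
\newcommand\R{\mathcal{R}}
\newcommand\one{\mathbf{1}}
\newcommand\dc{\mathop{\downarrow}\nolimits}
\newcommand\rs{\rightsquigarrow}
\newcommand\fl{\Rightarrow_1}
\newcommand\ind{\Rightarrow_2}
\newcommand\Clover{\textup{\textbf{Clover}}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\src}{src}
\DeclareMathOperator{\tgt}{tgt}
\DeclareMathOperator{\Max}{Max}

\begin{document}

\title[Treadmills and Critical Ranks]{Forward Analysis of Affine Counter
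Systems:\\ Treadmills and Critical Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix a finite set $\M$ of $d\times d$ matrices over $\nat$, and consider the
Petri nets with control states that may also apply matrices of $\M$ to a
fixed tuple of $d$ counters. We show that the \Clover{} procedure of Finkel
and Goubault-Larrecq terminates on all these nets exactly when $\M$ has no
\emph{treadmill}, a decidable condition on the positions of the non-zero
entries. If $\M$ has a treadmill, then no algorithm computes the cover once
the matrices act on two tuples of counters in lockstep. So, on classes
closed under this doubling, the cover is computable only if \Clover{}
computes it. When $\M$ consists of reset/transfer matrices, we settle
computability with no closure assumption. Call $k$ \emph{critical} if some
product of matrices of $\M$ of rank greater than $k$ has rank at most $k$.
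With no critical rank, \Clover{} terminates. With exactly one, it may
diverge, but the cover is computable by a second form of acceleration. With
two or more, the cover is not computable.
\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Context}

The \emph{cover} of a well-structured transition system (WSTS) is the
downward closure of its reachability set. Finkel and Goubault-Larrecq
\cite{FG12} represent it by a finite set of limit states, the
\emph{clover}, and give a procedure, \Clover, that searches for this set by
accelerating loops. Their main theorem is that \Clover{} terminates if and
only if the system is \emph{flattable}, meaning that the runs in some
language $w_1^*\cdots w_k^*$ already produce the whole cover.

Flattability is an undecidable property of the behavior of a system, so two
questions remain. Which operations can be added to Petri nets without
losing flattability? And when flattability is lost, could another algorithm
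succeed where \Clover{} fails? The first question is raised, for several
models, in the conclusion of \cite{FG12}. We study both for monotonic
affine counter systems, the class to which that paper applies its theory.

\subsection*{State of the Art}

The Karp-Miller algorithm \cite{KM69} computes the clover of a Petri net.
It was extended to post-self-modifying nets by Valk \cite{Val78}, to
strongly increasing nets by Finkel, McKenzie and Picaronny \cite{FMP04},
and to very-WSTS by Blondin, Finkel and Goubault-Larrecq \cite{BFG20}.
These algorithms terminate because the progress made by an acceleration is
never undone. Resets and transfers do undo it, and acceleration may then go
on forever \cite{DFS98,EFM99}.

Dufourd, Finkel and Schnoebelen \cite{DFS98} showed that boundedness is
undecidable for reset nets, and place-boundedness for transfer nets. The
work closest to ours is by Dufourd, Jan\v car and Schnoebelen \cite{DJS99}:
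three reset arcs make boundedness undecidable, while boundedness and
place-boundedness are decidable with two resettable places. The cover is
also computable with one zero test \cite{BFLZ12}. Guttenberg \cite{Gut24}
proved that semilinear reachability relations of vector addition systems
with nested zero tests are flattable. Affine nets have been classified by
their matrices for reachability \cite{BR21}, and nets with hierarchical
special arcs for termination, coverability, reachability and
deadlock-freeness \cite{ACD17}. We know of no such classification for the
cover.

\subsection*{Our Contribution}

Let $\M$ be a finite set of $d\times d$ matrices over $\nat$. An
\emph{$\M$-net} has any number of control states and counters, performs
arbitrary Petri net operations, and may apply matrices of $\M$ to its first
$d$ counters.

First, we characterize the sets $\M$ such that \Clover{} terminates on
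every $\M$-net (Theorem~\ref{thm:flat}). The only obstruction is a
\emph{treadmill}: a cyclic sequence of matrices in which tokens can survive
forever, but only by being moved again and again. Nets without treadmills
may gain and lose $\omega$ components any number of times, so the usual
termination argument does not apply to them.

Second, when $\M$ consists of reset/transfer matrices, we determine whether
the clover of $\M$-nets is computable (Theorem~\ref{thm:main}). The answer
depends only on the number of \emph{critical ranks} of $\M$, which can be
found in polynomial time. If there is none, \Clover{} always terminates. If
there is one, \Clover{} diverges on some net, but a stronger procedure
always terminates. If there are more, place-boundedness is undecidable. The
border between two and three resets in \cite{DJS99} is the special case
where each counter can be reset on its own.

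Third, we show that \Clover{} cannot be improved on classes of matrix sets
that are closed under the doubling $A\mapsto A\oplus A$. On such a class,
if any algorithm computes the clover, then \Clover{} does
(Theorem~\ref{thm:opt}). Here the matrices are again arbitrary matrices
over $\nat$.

Finally, Section~\ref{sec:app} gives applications. The clover is computable
for arbitrary matrices on two counters, and for arbitrary transfers among
three, with any number of further Petri net counters. There is also a set
$\M$ for which \Clover{} always terminates although liveness is
undecidable.

\section{Preliminaries}

\subsection{Affine Nets}

Let $\nat_\omega=\nat\cup\{\omega\}$, with $\omega-k=\omega$ for $k\in\nat$
and $0\cdot\omega=0$. An \emph{(affine) net} $\N$ has a finite set $Q$ of
control states, a set $D=\{1,\dots,n\}$ of counters, and a finite set $T$
of transitions $t=(q,a_t,A_t,b_t,q')$, where $q,q'\in Q$,
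$a_t,b_t\in\nat^n$ and $A_t\in\nat^{n\times n}$. A \emph{configuration} is
a control state together with a vector of $\nat_\omega^n$. It is
\emph{finite} if no component is $\omega$. The transition $t$ maps $(q,v)$
to $(q',A_t(v-a_t)+b_t)$, provided that $v\ge a_t$. Up to splitting an
upward-closed guard into finitely many guards $v\ge a$, these are the
completions of the strongly monotonic affine counter systems of
\cite[Section~6]{FG12}.

Configurations with the same control state are ordered componentwise. By
Dickson's Lemma, this is a well-quasi-ordering (wqo). We add vectors to
configurations in the obvious way. We write $\Omega(x)$ for the set of
counters where $x$ equals $\omega$, $\one_c$ for the unit vector of the
counter $c$, and $\omega_X$ for the vector that is $\omega$ on
$X\subseteq D$ and $0$ elsewhere.

\emph{Paths} and \emph{cycles} are those of the control graph, and cycles
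are non-empty. A path $w$ acts on configurations from left to right. If
$A_w$ is the composite of its matrices and $w(x)$ is defined, then
\begin{equation}\label{eq:lin}
w(x+u)=w(x)+A_wu\qquad\text{for all }u\in\nat_\omega^n .
\end{equation}
The \emph{type} of a matrix $A$ is the map on subsets of $D$ given by
\[
X\cdot A=\{j\mid A(j,i)>0\text{ for some }i\in X\}.
\]
The type $[w]$ of a path is that of $A_w$. Types act on the right, so
$[vw]=[v][w]$. We write $X\cdot w$ for $X\cdot[w]$, and $c\cdot w$ for
$\{c\}\cdot w$. Note that $\Omega(w(x))=\Omega(x)\cdot w$. The \emph{size}
of a type is the number of distinct values that it takes, and the size of a
path is that of its type. The size of a product is at most the size of each
factor.

\begin{defi}[$\M$-Net]
A \emph{matrix set} is a finite set $\M\subseteq\nat^{d\times d}$ that
contains the identity $I$. An \emph{$\M$-net} is a net with $n\ge d$
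counters whose matrices are all block diagonal matrices $A\oplus I$ with
$A\in\M$. The first $d$ counters are \emph{special}, and the others are
\emph{ordinary}. The \emph{double} of $\M$ is
$\M^{(2)}=\{A\oplus A\mid A\in\M\}$.
\end{defi}

\subsection{Clovers and Flattability}

A set of configurations is \emph{closed} if it is downward-closed and
contains the least upper bound of each of its increasing sequences. A
closed set is the downward closure of its finitely many maximal elements
\cite[Lemma~3.5]{FG12}.

For $K\subseteq T^*$, write $x\rs_K y$ if every finite configuration below
$y$ is below $w(x)$ for some $w\in K$. The set
$C_K(x)=\{y\mid x\rs_K y\}$ is closed, and it grows with $x$. We omit $K$
when $K=T^*$. The \emph{clover} of $x$ is $\Max C(x)$. For finite $x$, the
finite elements of $C(x)$ form the cover of $x$. The clover therefore
decides \emph{place-boundedness} (is a given counter bounded on the
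configurations reachable from $x$?) and \emph{boundedness} (are all of
them?). In all decision and computation problems, both the net and $x$ are
part of the input.

\begin{lem}\label{lem:basic}
Let $K,L\subseteq T^*$.
\begin{enumerate}[\rm(1)]
\item $x\rs_{K\cup L}y$ iff $x\rs_Ky$ or $x\rs_Ly$.
\item $x\rs_{KL}y$ iff $x\rs_Kz\rs_Ly$ for some $z$.
\item If $x\rs_Ky$ and all words of $K$ have type $\theta$, then
$x+\omega_X\rs_Ky+\omega_{X\cdot\theta}$.
\item If $x\rs_Ky$ and $\Omega(y)\subseteq\Omega(x)\cdot w$ for all paths
$w\in K$, then $w(x)\ge y$ for some $w\in K$.
\item $C(x)$ is the least closed set that contains $x$ and is stable under
transitions.
\end{enumerate}
\end{lem}
\begin{proof}
By Dickson's Lemma, $x\rs_Ky$ iff there are words $w_k\in K$ such that the
$w_k(x)$ form a non-decreasing sequence whose least upper bound is above
$y$. Taking a subsequence proves (1). If $w_k=p_ks_k$ with $p_k\in K$ and
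$s_k\in L$, we may assume that the $p_k(x)$ are non-decreasing too, and
their least upper bound is a suitable $z$ in (2). Conversely, let $y'\le y$
be finite, and $s(z)\ge y'$ with $s\in L$. Then $s(z')\ge y'$ for some
finite $z'\le z$, and $z'\le p(x)$ for some $p\in K$. Item (3) follows from
\eqref{eq:lin}. For (4), choose $w$ such that $w(x)$ is at least $y$ on the
finite components of $y$. Item (5) follows from (2).
\end{proof}

A language is \emph{bounded} if it is included in some
$w_1^*\cdots w_k^*$. Bounded languages are closed under finite unions,
concatenation, morphic images, and taking the set of factors.

\begin{defi}[Flattable]
Write $x\fl y$ if $x\rs_Ky$ for some bounded language $K$. The net is
\emph{flattable} if the relations $\fl$ and $\rs$ coincide.
\end{defi}

The relation $\fl$ is transitive, and it contains $\ge$ and all transition
steps. We use the following result of Finkel and Goubault-Larrecq, and no
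other property of their procedure.

\begin{thm}[{\cite[Theorems~5.5, 5.21 and~6.5]{FG12}}]\label{thm:FG}
On affine nets, $\Clover(x)$ is an effective procedure. It terminates iff
$C(x)=C_K(x)$ for some bounded language $K$, and then it returns the clover
of $x$.
\end{thm}

Since clovers are finite, a net is flattable iff \Clover{} terminates from
each of its configurations.

\section{Treadmills}\label{sec:tread}

\subsection{Motivation}

The following is a variant of the example of \cite{DFS98}.

\begin{exa}\label{exa:J}
Let $J$ be the matrix that maps $(x,y)$ to $(0,x)$. Consider the
$\{I,J\}$-net with special counters $x,y$, an ordinary counter $z$, and
states $q,q'$. There are two loops at $q$: $\mathsf{move}$ takes one token
from $y$ to $x$, and $\mathsf{tick}$ applies $J$ and then adds one token to
$y$. A transition with no effect leads to $q'$, where a loop takes one
token from $y$ to $z$.

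The word $\mathsf{move}^k\,\mathsf{tick}$ maps $(0,k,0)$ to $(0,k+1,0)$, so
$z$ is unbounded from $(q,0)$. However, the iterates $w^k(s)$ of a word $w$
on a finite configuration $s$ take only finitely many values. If $w$
contains no $\mathsf{tick}$, this is because $x+y+z$ is preserved.
Otherwise, if $w^2(s)$ is defined, then $w$ is a cycle at $q$, and all
further iterates equal $w^2(s)$ because $J^2=0$. So a bounded language
reaches only finitely many configurations from $(q,0)$.
\end{exa}

In this example each application of $J$ spares some tokens, while two
applications destroy all those that were not moved in between. In general
this pattern can be hidden in two ways. Some counters may have to remain
empty, and tokens may fall into a set of counters that they never leave,
instead of being destroyed. Below, $V_i$ is the set of counters allowed to
hold tokens at time $i$, and $W_i$ is the set where the fallen tokens lie.

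\begin{defi}[Treadmill]\label{def:tread}
A \emph{treadmill} is a sequence of matrices $A_1,\dots,A_m$, $m\ge1$, with
sets of counters $W_i\subseteq V_i$, $0\le i\le m$, such that
$(W_m,V_m)=(W_0,V_0)$ and:
\begin{enumerate}[(T1)]
\item $W_{i-1}\cdot A_i\subseteq W_i$ and $V_{i-1}\cdot A_i\subseteq V_i$
for $1\le i\le m$;
\item $V_{i-1}\cdot A_i\not\subseteq W_i$ for $1\le i\le m$;
\item $V_0\cdot A_1\cdot\ldots\cdot A_m\subseteq W_0$.
\end{enumerate}
A matrix set \emph{has a treadmill} if there is one made of its matrices. A
net has a treadmill if there is one made of the successive matrices of one
of its cycles.
\end{defi}

One decides whether $\M$ has a treadmill in polynomial space: guess it step
by step, remembering only $(W_0,V_0)$, $(W_i,V_i)$ and the current image of
$V_0$.

\begin{lem}\label{lem:ordinary}
If some $\M$-net has a treadmill, then $\M$ has one.
\end{lem}
\begin{proof}
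An ordinary counter that lies in some $V_i$ lies in $V_0$ by (T1), hence in
$W_0$ by (T3), hence in every $W_i$. It therefore witnesses no instance of
(T2), and we can delete all ordinary counters.
\end{proof}

\subsection{Nets Without Treadmills Are Flattable}

Call $x$ \emph{saturated} if $x\fl x+\omega_X$ implies
$X\subseteq\Omega(x)$.

\begin{lem}\label{lem:chain}
A net that is not flattable has an infinite sequence $x_1<x_2<\cdots$ of
saturated configurations such that $x_i\fl x_{i+1}$ for all $i$.
\end{lem}
\begin{proof}
For each $x$, choose a maximal $X$ with $x\fl x+\omega_X$, and let
$x^+=x+\omega_X$. This configuration is saturated. Let $x_0\rs y$ with
$x_0\not\fl y$. Build the tree with root $x_0^+$ in which a node $x$ is a
leaf if it is below one of its strict ancestors, and otherwise has a child
$t(x)^+$ for each enabled $t$. If the tree were finite, the downward
closure of its nodes would be closed and stable under transitions. It would
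then contain $y$ by Lemma~\ref{lem:basic}(5), giving $x_0\fl y$. So the
tree has an infinite branch. Its nodes are pairwise distinct, and Dickson's
Lemma yields the sequence.
\end{proof}

The next proof combines Ramsey's Theorem with an induction on the size of
types, a standard method in finite semigroup theory (see, e.g.,
\cite{Sim90}). The absence of treadmills provides a step, near the end of
each long path, at which all short-lived information is erased. We
accelerate right after that step.

\begin{prop}\label{prop:flat}
Every affine net without a treadmill is flattable.
\end{prop}
\begin{proof}
Let $\lambda(\N)$ be the least size of a cycle of $\N$, or $2^n+1$ if there
is no cycle. We fix $n$ and argue by downward induction on $\lambda(\N)$.
Assume that $\N$ has no treadmill and is not flattable. Take
$x_1<x_2<\cdots$ from Lemma~\ref{lem:chain}, and let $\Omega=\Omega(x_1)$.
By saturation,
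\begin{equation}\label{eq:sat}
x_1\fl y\text{ and }y\ge x_1\quad\text{imply}\quad\Omega(y)=\Omega .
\end{equation}

\emph{Step 1: an idempotent type.} By Lemma~\ref{lem:basic}(1), there are
bounded languages $K_i$ with $x_i\rs_{K_i}x_{i+1}$, each consisting of
cycles of a single type $\theta_i$ at the control state of $x_1$. Color the
pair $i<j$ with $\theta_i\cdots\theta_{j-1}$, and apply Ramsey's Theorem.
After passing to a subsequence and concatenating the languages, all
$\theta_i$ are equal to one type $e$, with $ee=e$. Let $M=|Q|\,4^n$. By
keeping every $M$th term only, we may also assume that each word of each
$K_i$ is a concatenation of $M$ cycles of type $e$. Let
$h\ge\lambda(\N)$ be the size of $e$.

\emph{Step 2: blocks.} Let $H$ be the set of paths that are empty or have
size greater than $h$. We claim that ${\rs_H}\subseteq{\fl}$. This is clear
if $h=2^n$. Otherwise, consider the net whose states are the pairs
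$(q,\theta)$, where $\theta$ is a type of size greater than $h$. It has a
copy of each transition $t$ from $q$ to $q'$, leading from $(q,\theta)$ to
$(q',\theta[t])$, whenever both pairs are states. The paths from
$(q,\mathrm{id})$ are the copies of the paths of $H$ from $q$. A cycle $w$
at $(q,\theta)$ satisfies $\theta[w]=\theta$, so its size exceeds $h$. The
new net has no treadmill, since its cycles project to cycles of $\N$. It is
flattable by induction, and projecting bounded languages back to $\N$
proves the claim. With $L=(H\cup TH)^M$, Lemma~\ref{lem:basic} now gives
\begin{equation}\label{eq:L}
{\rs_L}\subseteq{\fl}.
\end{equation}

Let $w\in K_i$. All factors of $w$ have size at least $h$. Read $w$ from
right to left, and cut as soon as the current non-empty piece has size $h$.
Since $w$ has $M$ disjoint non-empty factors of size $h$, this yields at
least $M$ pieces. So $w=w'v_1\cdots v_M$, where each \emph{block} $v_j$ has
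size $h$ and lies in $TH$. Every suffix of $v_1\cdots v_M$ is in $L$.

\emph{Step 3: a step where \textup{(T2)} fails.} By
Lemma~\ref{lem:basic}(3) and \eqref{eq:sat}, $\Omega\cdot e\subseteq\Omega$.
Let
\[
W=\Omega\cdot e,\qquad
V_s=\{c\mid c\cdot s\cdot e\subseteq\Omega\}\quad\text{for each path }s.
\]
Then $W\cdot e=W$, and $V_s\cdot s\cdot e\subseteq\Omega\cdot e=W$ because
$e$ is idempotent. To each position $w=ps$ in a word $w\in K_i$, attach the
pair $(W\cdot p,V_s)$. Since $W\cdot p\cdot s\cdot e=W\subseteq\Omega$, we
have $W\cdot p\subseteq V_s$. Consecutive pairs satisfy (T1).

Suppose that $w=pvs$, where $v$ is a block. The sets $V_{vs}\cdot v$ and
$W\cdot pv$ are values of $[v]$, and $[s]e$ maps both of them to $W$. The
type $[v][s]e$ is a factor of $[w]e=e$, so its size is at least $h$, which
is the size of $[v]$. Hence $[s]e$ is injective on the values of $[v]$, and
\[
V_{vs}\cdot v=W\cdot pv .
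\]

Two of the $M+1$ positions that delimit $v_1,\dots,v_M$ have the same
control state and the same pair. The cycle between them satisfies (T1). It
begins with a block, so it satisfies (T3) by the last equality. It is not a
treadmill, so one of its steps violates (T2). We have shown that each word
of $K_i$ can be written as
\begin{equation}\label{eq:dead}
pts,\quad\text{with } t\in T,\ s\in L\text{ and }
V_{ts}\cdot t\subseteq W\cdot pt .
\end{equation}

\emph{Step 4: the configurations around that step.} There are finitely many
triples $(t,[p],[s])$. By Lemma~\ref{lem:basic}(1), for each $i$, the words
of $K_i$ with one such triple suffice to lead from $x_i$ to $x_{i+1}$. The
same triple $(t,\alpha,\beta)$ works for all $i$ in some infinite set $N$.
Note that $\alpha[t]\beta=e$. For $i\in N$, let $P_i$ and $S_i$ be the
corresponding sets of prefixes $p$ and suffixes $s$. They are bounded, and
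$S_i\subseteq L$. By Lemma~\ref{lem:basic}(2), there are configurations
$z_i$ with
\[
x_i\rs_{P_i}z_i,\qquad u_i=t(z_i),\qquad u_i\rs_{S_i}x_{i+1}.
\]
By Lemma~\ref{lem:basic}(3), we may assume that
$\Omega(z_i)\supseteq W\cdot\alpha$. Let
\[
V'=\{c\mid c\cdot[t]\beta e\subseteq\Omega\},\qquad W'=W\cdot\alpha[t].
\]
By \eqref{eq:dead}, $V'\cdot t\subseteq W'$. We also have $x_1\fl u_i$, and
$u_i+\omega_X\fl x_{i+2}+\omega_{X\cdot\beta e}$ through $S_iK_{i+1}$. So,
by \eqref{eq:sat},
\begin{equation}\label{eq:sat2}
u_i\fl u_i+\omega_X\quad\text{implies}\quad X\cdot\beta e\subseteq\Omega .
\end{equation}
Taking $X=\Omega(u_i)=\Omega(z_i)\cdot t$ gives $\Omega(z_i)\subseteq V'$.
It follows that $\Omega(u_i)=W'$.

Let $\zeta_i\in\nat^n$ be $0$ on $V'$ and agree with $z_i$ elsewhere. Since
$V'\cdot t\subseteq W'$, the components of $u_i$ outside $W'$ depend only
on $\zeta_i$. Thus $\zeta_i\le\zeta_j$ implies
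$u_j=u_i+A_t(\zeta_j-\zeta_i)$. By Dickson's Lemma, we may shrink $N$ so
that $(\zeta_i)_{i\in N}$ is either constant or strictly increasing.

\emph{Step 5: both cases are impossible.} In the first case, all $u_i$ are
equal to some $u$, and $u\rs_Lx_{i+1}$ for infinitely many $i$. Then
$u\rs_Lx_\infty$, where $x_\infty$ is the least upper bound of the $x_i$.
By \eqref{eq:L}, $x_1\fl u\fl x_\infty$. Since the $x_i$ increase strictly,
$\Omega(x_\infty)\ne\Omega$. This contradicts \eqref{eq:sat}.

In the second case, take $i,j\in N$ with $j\ge i+2$, and a counter $c$ with
$\zeta_j(c)>\zeta_i(c)$. Then $c\notin V'$. The language
$S_iK_{i+1}\cdots K_{j-1}P_jt$ leads from $u_i$ to $u_j$. All its words
have the type $\gamma=\beta e\alpha[t]$, which satisfies
$\gamma\gamma=\gamma$ and $W'\cdot\gamma=W'$. By
Lemma~\ref{lem:basic}(4), one of these words, $g$, satisfies
$g(u_i)\ge u_j\ge u_i+A_t\one_c$. By \eqref{eq:lin},
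\[
g^k(u_i)\ge u_i+\sum_{0\le l<k}A_g^{\,l}A_t\one_c\qquad(k\in\nat).
\]
Each term with $l\ge1$ is positive on $X=c\cdot[t]\gamma$, so
$u_i\rs_{g^*}u_i+\omega_X$. However,
$X\cdot\beta e=c\cdot[t]\beta e\not\subseteq\Omega$, because $c\notin V'$.
This contradicts \eqref{eq:sat2}.
\end{proof}

\subsection{The Converse}

Every treadmill contains a copy of Example~\ref{exa:J}, in the following
sense.

\begin{lem}[Simulation]\label{lem:sim}
Assume that $\M$ has a treadmill. From an $\{I,J\}$-net and a finite
initial configuration, one can compute an $\M$-net and a finite initial
configuration with the same ordinary counters and the same runs, up to
replacing each step by a path. An ordinary counter is bounded in one net
iff it is bounded in the other. The same holds for $\{I,J\oplus J\}$-nets
and $\M^{(2)}$-nets.
\end{lem}
\begin{proof}
Extend the treadmill periodically to all indices $i\in\nat$. Let
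$U_i=V_i\setminus W_i$, and let $B_i$ be the submatrix of $A_i$ with
columns $U_{i-1}$ and rows $U_i$. By (T1), if a vector $v$ is supported in
$V_{i-1}$, then $A_iv$ is supported in $V_i$, and its restriction to $U_i$
is $B_i(v|_{U_{i-1}})$. By (T2), $B_i\ne0$, and by (T3),
$B_m\cdots B_1=0$.

Choose $c_i\in U_i$ with $B_{i+1}\one_{c_i}\ne0$, periodically in $i$. Let
$i'>i$ be the last index such that the vector
$u'=B_{i'}\cdots B_{i+1}\one_{c_i}$ is non-zero. Call the pairs
$(i'\bmod m,\,u')$ so obtained \emph{phases}. There are at most $m$ of
them. In a phase $(i,u)$ we have $u\ne0$ and $B_{i+1}u=0$, so $c_i$ is
outside the support of $u$.

The $\M$-net keeps a phase $(i,u)$ in its control state. It represents the
pair $(x,y)$ by any vector supported in $V_i$ whose restriction to $U_i$ is
$x\one_{c_i}+yu$. To add or remove a token of $x$ or of $y$, it adds or
removes $\one_{c_i}$ or $u$. These vectors have disjoint supports, so a
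removal is enabled exactly when it should be. To apply $J$, the net applies
$A_{i+1},\dots,A_{i'}$. This turns $x\one_{c_i}+yu$ into $xu'$, which
represents $(0,x)$ in the phase $(i'\bmod m,\,u')$. A transition $t$
becomes a path that removes $a_t$, applies its matrix, and adds $b_t$. For
$J\oplus J$, use this representation in both copies of the special
counters, with a common phase.
\end{proof}

\begin{thm}[Termination]\label{thm:flat}
For every matrix set $\M$, the following are equivalent, and decidable in
polynomial space:
\begin{enumerate}[\rm(1)]
\item $\M$ has no treadmill;
\item every $\M$-net is flattable;
\item \Clover{} terminates from every finite configuration of every
$\M$-net.
\end{enumerate}
\end{thm}
\begin{proof}
(1) implies (2) by Lemma~\ref{lem:ordinary} and
Proposition~\ref{prop:flat}, and (2) implies (3) by Theorem~\ref{thm:FG}.
If $\M$ has a treadmill, apply Lemma~\ref{lem:sim} to
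Example~\ref{exa:J}. The counter $z$ is unbounded in the resulting net.
Consider the morphism that maps the last transition of each simulating path
to the transition simulated, and erases the others. It maps bounded
languages to bounded languages, so $z$ is bounded along every bounded
language. By Theorem~\ref{thm:FG}, (3) fails.
\end{proof}

\section{Beyond Flattability: One Critical Rank}\label{sec:one}

\subsection{Critical Ranks}

A \emph{reset/transfer matrix} has entries in $\{0,1\}$, with at most one
$1$ in each column. We identify it with a partial map on counters: the
tokens of a counter go to its image, and are destroyed if it has none. The
rank $\rk A$ is the cardinality of the image $\im A$. A
\emph{reset/transfer net} is a net with such matrices only. The rank of a
path is that of its matrix.

\begin{defi}[Critical Rank]
A number $k\in\nat$ is \emph{critical} for a matrix set $\M$ if some
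non-empty product of matrices of $\M$, each of rank greater than $k$, has
rank at most $k$. It is critical for a net if some cycle made of
transitions of rank greater than $k$ has rank at most $k$.
\end{defi}

If $k$ is critical for an $\M$-net, then $k-(n-d)$ is critical for $\M$. So
an $\M$-net has at most as many critical ranks as $\M$.

\begin{lem}\label{lem:crit}
An affine net or a matrix set that has a treadmill has a critical rank. A
set of reset/transfer matrices that has a critical rank has a treadmill.
\end{lem}
\begin{proof}
In a treadmill, split the counters at time $i$ into $W_i$,
$V_i\setminus W_i$ and $D\setminus V_i$. By (T1), $A_i$ is block
triangular, with (rectangular) diagonal blocks $A'_i$, $B_i$, $A''_i$. By
(T2), $B_i\neq0$, so $\rk A_i>\rk A'_i+\rk A''_i$. The composite $G$ of the
cycle has square diagonal blocks $G'$, $0$, $G''$, by (T3). Let
$k=\rk G^n$, the number of non-zero eigenvalues of $G$ counted with
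multiplicity. Then $k\le\rk G'+\rk G''\le\rk A'_i+\rk A''_i<\rk A_i$ for
every $i$. So $k$ is critical.

Conversely, let $A_1,\dots,A_m$ be reset/transfer matrices of rank greater
than $k$ whose composite $G$ has rank at most $k$. Repeating the sequence,
we may assume that $G$ is idempotent. Let $V_i=D$, $W_0=\im G$ and
$W_i=W_{i-1}\cdot A_i$. Then $W_m=W_0$, and (T1) and (T3) hold. So does
(T2), because $|W_i|\le k<|D\cdot A_i|$.
\end{proof}

For reset/transfer matrices, critical ranks are computable in polynomial
time. It suffices to compute the least rank of a product of given partial
maps, which is classical \cite{Rys92}. Make the maps total by adding a sink
$\bot$, and start from $X=D\cup\{\bot\}$. While some product merges two
elements of $X$, which is a reachability question on pairs, replace $X$ by
its image. At the end every product is injective on $X$, so the least rank
is $|X|-1$.

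\subsection{A Second Acceleration}

In Example~\ref{exa:J}, one bounded language leads from $y=k$ to $y=k+1$
for every $k$. We turn this into a rule. Its witnesses, rounds whose inner
loops get longer and longer, are in the spirit of those of \cite{DJS99}.

\begin{defi}[Inductive Acceleration]
Let $\ind$ be the least transitive relation that contains $\fl$ and obeys
the following rule. If $v\in\nat^n$, $K$ is a bounded language, and
\[
x+kv\rs_Kx+(k+1)v\quad\text{for all }k\in\nat,
\]
then $x\ind x+\omega v$.
\end{defi}

Since $\rs$ is transitive and $C(x)$ is closed, $\ind$ is included in
$\rs$.

\begin{lem}\label{lem:re}
The relation $\ind$ is recursively enumerable, uniformly in the
reset/transfer net.
\end{lem}
\begin{proof}
It suffices to consider languages $K=w_1^*\cdots w_l^*$. Finkel and Leroux
\cite{FL02} show that the transitive closure of an affine map with a
Presburger domain is effectively Presburger-definable when its matrix has
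finitely many powers. This applies to each $w_i$. So the relation
``$w(x')\ge y'$ for some $w\in K$'' between finite configurations is
effectively Presburger-definable. Now $x\rs_Ky$ iff for every finite
$y'\le y$ there is a finite $x'\le x$ related to it. Given $K$, $x$, $y$
and $v$, both this statement and the premise of the rule are therefore
Presburger sentences.
\end{proof}

We can now run the following procedure, whose fixpoint test is that of
\cite{FG12}.
\begin{center}
\begin{tabular}{l}
\textbf{Procedure} $\Clover_2(x_0)$:\\
1. $F\leftarrow\{x_0\}$;\\
2. \textbf{while} $t(x)\notin\dc F$ for some $x\in F$ and some enabled $t$
\textbf{do}\\
\qquad add to $F$ the next element in an enumeration of
$\{y\mid x_0\ind y\}$;\\
3. \textbf{return} $\Max F$.
\end{tabular}
\end{center}
We always have $F\subseteq C(x_0)$. If the procedure stops, then
$\dc F=C(x_0)$ by Lemma~\ref{lem:basic}(5), so it returns the clover. If
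$\ind$ and $\rs$ coincide, it stops at the latest when $F$ contains the
clover. The rest of this section shows that they coincide when there is at
most one critical rank.

\subsection{Cores and Pumping}\label{sec:core}

Let $\N$ be a strongly connected reset/transfer net with at least one
transition. Let $r$ be the least rank of a path; it is also the least rank
of a cycle. A \emph{core} at $q$ is a tuple of $r$ distinct counters on
which every path from $q$ is defined and injective. Every state $q$ has a
core: enumerate the image of a path of rank $r$ that ends in $q$.
Transitions map cores to cores.

Let $\N^\circ$ be the net that behaves as $\N$ while tracking a core in its
control state. In each of its states, we renumber the counters so that the
core is $1,\dots,r$. Each transition of $\N^\circ$ then fixes each core
counter, so
\begin{equation}\label{eq:core}
w(x+u)=w(x)+u\quad\text{for all }u\in\nat_\omega^n
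\text{ supported in the core}.
\end{equation}
A path of $\N$ lifts uniquely to $\N^\circ$ once its first state is lifted,
and it keeps its rank. Cycles of $\N^\circ$ project to cycles of $\N$, so
every critical rank of $\N^\circ$ is critical for $\N$. The relations $\fl$
and $\ind$ project from $\N^\circ$ to $\N$, and $\rs$ lifts by
Lemma~\ref{lem:basic}(1).

A \emph{run} $\rho$ is a pair $(x,w)$ such that $w(x)$ is defined. Its
source is $\src\rho=x$, and its target is $\tgt\rho=w(x)$. Write
$x\trianglelefteq y$ if $y=x+u$ for some $u\in\nat^n$, and let $y-x$ be the
least such $u$. The relation $\trianglelefteq$ is a wqo.

\begin{defi}[Pumpable]
A set of runs is \emph{pumpable} if it has a wqo $\sqsubseteq$ such that:
\begin{enumerate}[(P1)]
\item if $\rho\sqsubseteq\sigma$, then $\src\rho\trianglelefteq\src\sigma$
and $\tgt\rho\trianglelefteq\tgt\sigma$;
\item if $\rho\sqsubseteq\sigma$ and $\rho\sqsubseteq\tau$, with
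$u=\src\sigma-\src\rho$ and $v=\tgt\sigma-\tgt\rho$, then there is a
bounded language $K$ such that $\src\tau+ku\rs_K\tgt\tau+kv$ for all
$k\in\nat$.
\end{enumerate}
\end{defi}

Such orderings go back to Jan\v car \cite{Jan90} and Leroux \cite{Ler11}
for Petri nets. The next lemma adapts the nested construction that
Guttenberg \cite{Gut24} gave for nested zero tests.

\begin{lem}\label{lem:pump}
In any net, the runs of length at most $1$ form a pumpable set, and
pumpable sets are closed under subsets, finite unions and concatenation. In
a reset/transfer net with no critical rank, the set of all runs is
pumpable.
\end{lem}
\begin{proof}
Order runs of length at most $1$ by requiring equal words and
$\trianglelefteq$ on sources, and use \eqref{eq:lin}. For a union, make the
sets disjoint. For a concatenation, fix one factorization of each run and
use the product ordering. The difference at the end of the first factor is
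the difference at the start of the second, so (P2) composes.

We prove the last claim by induction on the number of distinct ranks of
transitions. Each run is a concatenation of at most $2|Q|$ pieces, each a
single step or a run inside a strongly connected component. So we may
assume that $\N$ is strongly connected and has a transition. Since $r$ is
not critical, some transition has rank $r$. We may also replace $\N$ by
$\N^\circ$: fix a lift of each run, and compare the lifts.

Let $T_0$ be the set of transitions of rank $r$. By induction, the set
$\mathcal H$ of runs that avoid $T_0$ is pumpable. Call $t(x)$ a
\emph{gate} if $t\in T_0$. The image of $t$ is the core, so $t(x)$ agrees
with $b_t$ outside the core. Write $x\trianglelefteq_0y$ if
$x\trianglelefteq y$ and $y-x$ is supported in the core. This is a wqo on
gates.

A \emph{segment} is a run of $\mathcal H$ that starts at a gate, followed
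by one step in $T_0$. Segments form a pumpable set. We strengthen its
ordering by requiring $\trianglelefteq_0$ on sources and on targets. Let
$\mathcal S$ be the set of runs that start at a gate and consist of zero or
more segments. Every run lies in $\mathcal H$ or in
$\mathcal H\,T_0\,\mathcal S\,\mathcal H$, so it remains to treat
$\mathcal S$.

For $\rho,\sigma\in\mathcal S$, let $\rho\sqsubseteq\sigma$ if their
sources and their targets are related by $\trianglelefteq_0$, and the
sequence of segments of $\rho$ embeds into that of $\sigma$. This is a wqo
by Higman's Lemma, and (P1) holds. For (P2), let
$\rho=\rho_1\cdots\rho_m$ go through the gates $g_0,\dots,g_m$. Write
\[
\sigma=\pi_0\sigma_1\pi_1\cdots\sigma_m\pi_m,\qquad
\tau=\pi'_0\tau_1\pi'_1\cdots\tau_m\pi'_m,
\]
with $\rho_j\sqsubseteq\sigma_j$ and $\rho_j\sqsubseteq\tau_j$. The run
$\pi_j$ leads from $g_j+u_j$ to $g_j+v_j$, and $\pi'_j$ from $g_j+u'_j$ to
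$g_j+v'_j$, where all these differences are supported in the core. Also
$u_0=u$ and $v_m=v$. Let $w_j$ and $w'_j$ be the words of $\pi_j$ and
$\pi'_j$. By \eqref{eq:core}, each application of $w_j$ exchanges one copy
of $u_j$ for one copy of $v_j$. So $w_j^kw'_j$ maps $g_j+u'_j+ku_j$ to
$g_j+v'_j+kv_j$. By (P2) for segments, there are bounded languages $K_j$
with
\[
g_{j-1}+v'_{j-1}+kv_{j-1}\rs_{K_j}g_j+u'_j+ku_j\qquad(k\in\nat).
\]
Take $K=w_0^*w'_0K_1w_1^*w'_1\cdots K_mw_m^*w'_m$.
\end{proof}

The next lemma explains why one critical rank is harmless. When only one
number is passed from each round to the next, its unbounded growth always
has an inductive witness.

\begin{lem}\label{lem:one}
Let $g$ be a configuration with $g(c)=0$, and write $g[m]=g+m\one_c$. Let
$\R$ be a pumpable set of runs, each leading from some $g[m]$ to some
$g[m']$ with $m<m'<\omega$. Assume that for every $N$ there are numbers
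$N<m_0<\cdots<m_N$ such that $\R$ has a run from $g[m_j]$ to $g[m_{j+1}]$
for each $j<N$. Then $g[m]\ind g[\omega]$ for all large enough $m$.
\end{lem}
\begin{proof}
Since $\ind$ contains $\ge$, it suffices to find one such $m$. Call $m'-m$
the \emph{gain} of a run from $g[m]$ to $g[m']$.

Suppose first that $\rho\sqsubseteq\sigma$ for some runs such that $\sigma$
has a larger gain than $\rho$. Let $\rho$ lead from $g[m]$ to $g[m']$. By
(P2) with $\tau=\rho$, there are $b>a\ge0$ and a bounded $K$ such that
$g[m+ka]\rs_Kg[m'+kb]$ for all $k$. If $a=0$, then $g[m]\fl g[\omega]$.
Otherwise, $m'+kb\ge m+(k+1)a$ for all $k\ge a$, so inductive acceleration
applies at $g[m+a^2]$ with $v=a\one_c$.

Suppose now that gains never increase along $\sqsubseteq$. Since $\R$ has a
finite basis and gains are positive integers, there are only finitely many
gains. So we still have a wqo $\sqsubseteq'$ if we require equal gains in
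addition. Let $\rho_1,\dots,\rho_l$ be a basis for $\sqsubseteq'$. Whenever
possible, choose $\sigma_i\sqsupseteq'\rho_i$ with a source different from
that of $\rho_i$. The differences of the sources and of the targets are
then both equal to $a_i\one_c$, for some $a_i>0$. Let $p$ be the product of
these $a_i$.

Let $\tau\in\R$ lead from $g[m]$ to $g[m']$, where $g[m]$ is the source of
no $\rho_i$. Then $\tau\sqsupseteq'\rho_i$ for some $i$, and $\sigma_i$
exists because $\tau$ is a candidate. By (P2), there is a bounded $K_\tau$
such that $g[m+kp]\rs_{K_\tau}g[m'+kp]$ for all $k$.

Choose $N\ge p$ larger than the $c$-component of every $\src\rho_i$, and
take $m_0,\dots,m_N$ from the hypothesis. For some $i<j$, the number
$\delta=m_j-m_i$ is a multiple of $p$. Concatenate the languages $K_\tau$
of the runs that lead from $g[m_i]$ to $g[m_j]$. We obtain a bounded $K$
with
\[
g[m_i+k\delta]\rs_Kg[m_j+k\delta]=g[m_i+(k+1)\delta]\qquad(k\in\nat).
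\]
Hence $g[m_i]\ind g[\omega]$.
\end{proof}

\subsection{Termination of the Second Procedure}

\begin{prop}\label{prop:one}
In a reset/transfer net with at most one critical rank, $\ind$ and $\rs$
coincide. Hence $\Clover_2$ terminates from every configuration.
\end{prop}
\begin{proof}
We use induction on the number of distinct ranks of transitions. By
Lemma~\ref{lem:basic}(1) and~(2), we may assume that $\N$ is strongly
connected and has a transition. Let $r$ be as in Section~\ref{sec:core}. It
suffices to prove the claim in $\N^\circ$. We define a set $T_0$ of its
transitions, and let $H$ be the set of paths that avoid $T_0$.
\begin{enumerate}[(A)]
\item If some transition has rank $r$, let $T_0$ consist of those of rank
$r$. By induction, ${\rs_H}\subseteq{\ind}$.
\item Otherwise $r$ is critical for $\N$. Let $T_0$ consist of the
transitions of rank $r+1$. The other transitions have rank at least $r+2$.
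If they formed a net with a critical rank $k$, then $\max(k,r+1)$ would be
a second critical rank of $\N$. So ${\rs_H}\subseteq{\fl}$, by
Lemma~\ref{lem:crit} and Proposition~\ref{prop:flat}, and the runs along
$H$ form a pumpable set, by Lemma~\ref{lem:pump}.
\end{enumerate}
The image of $t\in T_0$ is the core in case (A), and the core plus one
counter $c_t$ in case (B). A \emph{$t$-gate} is a configuration at the
target state of $t$ that agrees with $b_t$ outside this image. It is
determined by its \emph{port}, which consists of $t$ and the values of the
core counters, and by its \emph{load}, which is the value of $c_t$. In case
(A), the load is $0$ by convention.

\emph{The tree.} Fix a root $x_0$. A node $x$ is a leaf if it is below one
of its strict ancestors. Otherwise it has one child $y^+$ for each
$t\in T_0$ and each maximal element $y$ of $C_{Ht}(x)$. Such a $y$ is a
$t$-gate, by Lemma~\ref{lem:basic}(2). The child is the $t$-gate
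$y^+=y+\omega_X$, where $X$ is a maximal subset of $\im A_t$ such that
$y\ind y+\omega_X$. The tree is finitely branching, and $x_0\ind x$ for
every node $x$.

If the tree is finite, then the union of the sets $C_H(x)$ over its nodes
is closed, contains $x_0$, and is stable under transitions. So it contains
$C(x_0)$, and we are done. Assume instead that there is an infinite branch
$x_0,x_1,x_2,\dots$, with $x_i=y_i^+$. Its nodes are pairwise distinct, and
the loads at successive visits of one port increase strictly.

By \eqref{eq:core} and the maximality of $y_{i+1}$, a core counter that is
$\omega$ in $x_i$ is $\omega$ in $y_{i+1}$. After dropping a prefix of the
branch, the same core counters are $\omega$ in all $x_i$ and $y_i$. Then
$x_i=y_i$, except at a \emph{jump}, where a finite load is replaced by
$\omega$. For each finite core counter $c$,
\begin{equation}\label{eq:star}
x_i\not\ind x_i+\omega_{\{c\}}\qquad\text{and}\qquad
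y_i\not\ind y_i+\omega_{\{c\}} .
\end{equation}
Indeed, by \eqref{eq:core}, $\ind$ is preserved by adding $\omega_{\{c\}}$
to both sides. So either relation would give
$y_i\ind x_i+\omega_{\{c\}}$, against the maximality of $X$.

\emph{The $y_i$ with finite load have finitely many ports.} Otherwise,
Dickson's Lemma gives two of them, with $i<j$ and $y_j\ge y_i+\one_c$ for a
finite core counter $c$. We have $y_i\rs y_j$, and all $\omega$ components
of $y_j$ are core counters that are $\omega$ in $y_i$. By
Lemma~\ref{lem:basic}(4), $w(y_i)\ge y_i+\one_c$ for some word $w$. Then
$w^k(y_i)\ge y_i+k\one_c$ by \eqref{eq:core}, contradicting
\eqref{eq:star}.

In case (A), the branch therefore has only finitely many distinct nodes, a
contradiction. In case (B), there are only finitely many jumps, since the
node produced by a jump is determined by its port. We drop another prefix,
so that $x_i=y_i$ and hence $x_i\fl x_{i+1}$ for all $i$.

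\emph{The $x_i$ have finitely many ports.} Otherwise $x_j\ge x_i+\one_c$
for some $i<j$ and some finite core counter $c$. Now $x_i\rs_Kx_j$ for a
bounded $K$. By \eqref{eq:core}, $x_i+k\one_c\rs_Kx_i+(k+1)\one_c$ for all
$k$, and inductive acceleration contradicts \eqref{eq:star}.

Each port is visited at most once with load $\omega$. So, after dropping a
last prefix, all loads are finite. By Lemma~\ref{lem:basic}(4) and the
maximality of $y_{i+1}$, we have $x_{i+1}=w_i(x_i)$ for some $w_i\in HT_0$.

\emph{Reduction to one port.} Let $\Pi$ be a minimal set of ports such that
the branch has arbitrarily long stretches of consecutive nodes with ports
in $\Pi$. Pick $\pi\in\Pi$. By minimality, there is an $\ell$ such that no
$\ell$ consecutive nodes have all their ports in $\Pi\setminus\{\pi\}$. So
there are stretches with arbitrarily many visits of $\pi$, each at most
$\ell$ nodes after the previous one.

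Let $g[m]$ be the gate with port $\pi$ and load $m$. Let $\R$ be the set of
runs from some $g[m]$ to some $g[m']$, $m<m'<\omega$, whose word is in
$(HT_0)^j$ for some $j\le\ell$. This set is pumpable by
Lemma~\ref{lem:pump}. Since loads increase strictly, the last $N+1$ of
$2N+2$ successive visits have loads greater than $N$. So
Lemma~\ref{lem:one} applies, and $g[m]\ind g[\omega]$ for all large $m$.
Some $x_i$ is such a $g[m]$. This contradicts the maximality of $X$ in the
definition of $x_i$.
\end{proof}

\section{The Limits of Forward Analysis}\label{sec:undec}

\subsection{Two Critical Ranks}

We use deterministic machines with one register $R$, initially $1$. Each
state $s$ has a modulus $p\ge1$. If $R=pl+j$ with $0\le j<p$, the machine
goes to a state $s'$ and sets $R$ to $p'l+j'$, where $s'$, $p'$ and $j'$
depend only on $s$ and $j$. Minsky \cite{Min67} simulates two-counter
machines in this way, with $R=2^a3^b$. So halting is undecidable. If we
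also multiply $R$ by $5$ at each step before halting, and leave it
unchanged afterwards, we see that it is undecidable whether $R$ stays
bounded.

The reduction follows the budget method of \cite{DJS99,May03}: a round
simulates the machine in bounded space, and earns more space only if it has
used all of it without error. What has to be shown is that any two critical
ranks provide the operations needed, even when transfers merge counters.

\begin{prop}\label{prop:undec}
Let $\M$ be a set of reset/transfer matrices with at least two critical
ranks. It is undecidable whether a given ordinary counter of an $\M$-net is
bounded from a given finite configuration. If all partial maps in $\M$ are
injective, then boundedness is undecidable too.
\end{prop}
\begin{proof}
Let $k<k'$ be critical. Let $\Gamma$ and $\Gamma'\subseteq\Gamma$ consist
of the matrices of $\M$ of rank greater than $k$ and $k'$, respectively.
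Let $e\in\Gamma^*$ and $e'\in\Gamma'^*$ be words whose products have the
least possible ranks, $r$ and $r'$. Then $r\le k$ and $r\le r'\le k'$.
Given a machine, we build a net that applies matrices of $\Gamma$ only. All
the counters named below are special, and the net stores their names in its
control state.

The net keeps a set $W$ of $r$ counters, the \emph{dump}, on which every
word of $\Gamma^*$ is defined and injective. Initially $W=\im e$, and
applying $A$ replaces $W$ by $W\cdot A$. Tokens in the dump stay in it, and
are never used. The other special counters, and their tokens, are
\emph{live}. A live counter \emph{survives} $A$ if it has an image outside
$W\cdot A$. The survivors of $A$ have $\rk A-|W|\ge1$ distinct images.

To \emph{carry} a pile of tokens, lying on a live counter $b$, through a
matrix $A$, the net proceeds as follows. If $b$ does not survive, it runs a
loop that moves tokens one by one to some survivor, which becomes the place
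of the pile. Then it applies $A$. A token that the loop leaves behind is no
longer live after $A$. Since $\im e=W\cdot e$, no token stays live through
$e$ without being moved. So carrying a pile through $e$ involves at least
one loop, and leaves no live token outside the pile.

The net works in rounds. At the start of a round, all live tokens are in
one pile, the \emph{budget}. Initially the budget has two tokens, and all
other counters are empty. A round has four stages.

\emph{Stage 1: preparation.} If $r'=r$, let $W'=W$. If $r'>r$, the net
loops to move the budget to a live counter that survives the whole of $e'$,
and applies $e'$. Let $b$ be the image of that counter, and let
$W'=\im e'\setminus\{b\}$. Then $W'\supseteq W$, and all words of
$\Gamma'^*$ are defined and injective on $W'\cup\{b\}$. In both cases, all
tokens outside $W'$ are on the budget counter $b$, and
$\rk A-|W'|\ge2$ for each $A\in\Gamma'$.

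\emph{Stage 2: simulation.} In this stage $W'$ is updated like $W$, and
survival is understood with respect to $W'$. So every $A\in\Gamma'$ has two
survivors with distinct images. The register is kept on a counter $a\ne b$
outside $W'$. Register tokens are added and removed one at a time. Adding
one costs two budget tokens, and removing one refunds two. The net adds one
register token, puts the machine in its initial state, and then runs
through $e'$ repeatedly. Before applying each matrix $A$ of $e'$, it does
the following.
\begin{enumerate}[(i)]
\item If $b$ does not survive, it loops to move the budget to a survivor
whose image is not an image of $a$. This survivor is the new $b$.
\item If $a$ does not survive, or has the same image as $b$, it picks a
survivor $a'$ whose image differs from that of $b$, and simulates one step
of the machine. It guesses $j$. It repeatedly removes $p$ register tokens
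from $a$ and adds $p'$ to $a'$. Finally it removes $j$ from $a$ and adds
$j'$ to $a'$. Then $a'$ is the new $a$.
\end{enumerate}
When $A$ is applied, a token left behind in (i) vanishes or enters $W'$. A
token left behind in (ii) vanishes, enters $W'$, or joins the budget; it is
then no longer a register token. So, after $A$, all tokens outside $W'$ are
again on two distinct counters $a$ and $b$.

Action (ii) happens at least once in each pass through $e'$. If $r'=r$,
this is because $\im e'=W'\cdot e'$. If $r'>r$, the budget always survives,
and $\im e'=(W'\cup\{b\})\cdot e'$; so a register that is never moved
cannot both survive and stay apart from the budget.

\emph{Stage 3: exit.} Right after adding any register token, the net may
leave Stage~2. It then runs a loop that replaces register tokens (on $a$,
and on $a'$ if a step is under way) by four tokens each on $b$.

\emph{Stage 4: cleaning.} With respect to $W$ again, the net carries the
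pile on $b$ through $e$ twice. The first loop of the second pass is
modified so that each turn removes four tokens and adds only two. Finally,
the net adds two tokens to the pile. If there are $P$ live tokens at the
start of this stage, then the next round starts with at most
$2\lfloor P/4\rfloor+2$, all in the pile.

Instead of starting a round, the net may enter a final state, where a loop
moves the budget to an ordinary counter $z$. We claim that $z$ is bounded
iff $R$ is.

Suppose that $R$ is unbounded, and that a round starts with $2m$ tokens.
Let the net guess correctly and leave no token behind. The number of
register tokens changes by one at a time, so it eventually equals $m$. The
budget suffices until then. If the net exits at that point, it has $4m$
tokens on $b$, and starts the next round with $2m+2$. So $z$ is unbounded.

Suppose that $R$ is bounded. As long as no token has been left behind in
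(ii) at an application of a matrix, the simulation is exact, except perhaps
for the step under way. During that time the number of register tokens is
below some constant $m\ge1$ that depends only on the machine. We show that
every round starts with at most $2m$ tokens. Assume this of one round. In
Stages 1 to~3, give value $4$ to a register token, value $1$ to a token
made by the exit loop, and value $2$ to any other live token. The total
value starts at most at $4m$ and never increases, so $P\le4m$. Equality
would require that no value be lost, and that all live tokens come from the
exit loop. But a token left behind in (ii) loses value when the matrix is
applied. So no such token would exist, and yet there would be $m$ register
tokens at the exit, against the choice of $m$. Hence $P<4m$, and
$2\lfloor P/4\rfloor+2\le2m$. So $z$ is bounded.

If all maps are injective, no token ever enters the dump. The whole net is
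then bounded iff $z$ is.
\end{proof}

\subsection{The Classification}

We can now assemble the three cases.

\begin{thm}[Main Theorem]\label{thm:main}
Let $\M$ be a matrix set consisting of reset/transfer matrices. The number
of its critical ranks is computable in polynomial time, and:
\begin{enumerate}[\rm(1)]
\item if there is none, then \Clover{} terminates on every $\M$-net;
\item if there is exactly one, then \Clover{} fails to terminate on some
$\M$-net, but $\Clover_2$ computes the clover on every $\M$-net;
\item if there are two or more, then place-boundedness is undecidable for
$\M$-nets, so their clover is not computable.
\end{enumerate}
\end{thm}
\begin{proof}
The claims about \Clover{} follow from Lemma~\ref{lem:crit} and
Theorem~\ref{thm:flat}. The other claims are Propositions~\ref{prop:one}
and~\ref{prop:undec}.
\end{proof}

The middle case disappears as soon as two copies of a treadmill can run
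side by side, whatever the matrices are.

\begin{thm}[Optimality]\label{thm:opt}
If a matrix set $\M$ has a treadmill, then place-boundedness is undecidable
for $\M^{(2)}$-nets. Hence, if $\mathcal C$ is a class of matrix sets that
is closed under $\M\mapsto\M^{(2)}$, the following are equivalent for the
class of all $\M$-nets with $\M\in\mathcal C$:
\begin{enumerate}[\rm(1)]
\item no member of $\mathcal C$ has a treadmill;
\item \Clover{} always terminates;
\item the clover is computable;
\item place-boundedness is decidable.
\end{enumerate}
\end{thm}
\begin{proof}
The reset/transfer matrix $J\oplus J$ has rank $2$, and its square is $0$.
So $0$ and $1$ are both critical for $\{I,J\oplus J\}$. The first claim
follows from Proposition~\ref{prop:undec} and Lemma~\ref{lem:sim}. It shows
that (4) implies (1). Theorem~\ref{thm:flat} shows that (1) implies (2),
and (2) implies (3), which implies (4).
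\end{proof}

\section{Applications}\label{sec:app}

\subsection{Extensions of Petri Nets}

Say that a matrix \emph{dominates a permutation} if it is entrywise at
least some permutation matrix. This holds for all invertible matrices over
$\nat$, and for the matrices $A\ge I$ of post-self-modifying nets and
strongly increasing affine nets.

\begin{cor}
Every net whose matrices all dominate a permutation is flattable.
\end{cor}
\begin{proof}
Such matrices satisfy $|X\cdot A|\ge|X|$. So (T3) forces $V_0=W_0$, and
then (T1) contradicts (T2). Apply Proposition~\ref{prop:flat}.
\end{proof}

For $A\ge I$, this is the flattability counterpart, asked for in
\cite{FG12}, of the known Karp-Miller algorithms \cite{Val78,FMP04}.

The following table lists some instances of Theorem~\ref{thm:main}. In each
row there may be any number of ordinary counters. Transfers are total maps,
and $d\ge2$. For sets of resets, Proposition~\ref{prop:undec} shows that
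the same border also governs boundedness.

\begin{center}
\begin{tabular}{lll}
Operations on the special counters & Critical ranks & Clover\\
\hline
resets of nested sets of counters & none & found by \Clover\\
all transfers on $2$ counters & none & found by \Clover\\
all resets on $2$ counters (cf.\ \cite{DJS99}) & $0$ &
found by $\Clover_2$\\
all resets that spare one of $d$ counters & $0$ & found by $\Clover_2$\\
all transfers on $3$ counters & $1$ & found by $\Clover_2$\\
all resets on $3$ counters (cf.\ \cite{DJS99}) & $0,1$ & not computable\\
resets of two disjoint pairs of counters & $0,1$ & not computable\\
the single map $(x,y,z)\mapsto(0,x,y)$ & $0,1$ & not computable\\
all transfers on $4$ counters & $1,2$ & not computable
\end{tabular}
\end{center}

The middle case also covers some matrices that are not reset/transfer
matrices.

\begin{cor}\label{cor:two}
If each matrix of $\M$ has rank at most $1$ or dominates a permutation,
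then the clover of $\M$-nets is computable. This applies to every set of
$2\times2$ matrices over $\nat$.
\end{cor}
\begin{proof}
We simulate the net weakly, as in \cite{HP79}, by a reset/transfer net. Its
special counters are two tuples $x,x'$ of length $d$ and two counters
$s_0,s_1$. The simulated special counters are kept in $x$, and the others
start at $0$.

Let $A\ge P$ for a permutation matrix $P$, and write $A=BP$ with $B\ge I$.
Apply $P$ to both tuples. Run loops that move tokens from each $x_i$ to
$x'_i$. Then run loops that remove a token from $x'_i$ and add $B\one_i$ to
$x$.

If $\rk A\le1$, write $A=uv^{\mathsf T}$ with $u,v\in\nat^d$. Let $s$ be
$s_0$ and $s_1$ alternately, from one such step to the next. Run loops that
remove a token from $x_i$ and add $v_i$ tokens to $s$. Reset all special
counters but $s$. Run a loop that removes a token from $s$ and adds $u$ to
$x$. Thanks to the alternation, $s$ is empty at the start of the step.

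Between simulated steps, $x+x'$ never exceeds the true contents of the
special counters. If all loops are run to the end, then $x$ equals them. So
the clover of the original net is obtained from that of the new net by
projecting and taking maximal elements. On the special counters, each
matrix of the new net is a permutation or has rank $1$. So only $0$ can be
critical, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Liveness}

It is suggested in \cite{FG12} that the clover can serve as a basis for
checking liveness. This is carried out in \cite{BFG20} under further
hypotheses. We show that the termination of \Clover{} is not enough by
itself, even on a class closed under products with finite automata.

\begin{prop}
Let $A(x,y,z)=(2y+z,\,0,\,y+z)$ and $\M=\{I,A,0\}$. Every $\M$-net is
flattable. It is undecidable whether an $\M$-net has a run, from a given
finite configuration, that visits a given control state infinitely often.
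\end{prop}
\begin{proof}
A treadmill cannot use $0$, by (T2), and it cannot consist of identities
only, by (T1)--(T3). If $A_i=A$, then (T2) forces
$V_{i-1}\cdot A=\{x,z\}$. Both $I$ and $A$ send $z$ to a set containing
$z$. So $z$ lies in $V_0$, then in $W_0$ by (T3), and then in every $W_j$.
Thus $W_i\supseteq\{x,z\}$, contradicting (T2). So $\M$ has no treadmill.

Given a one-register machine, the net first fills an ordinary counter, the
budget, to any level. To \emph{put} is to move one token from the budget to
$y$. To \emph{take} is to remove two tokens from $x$ and one from $z$, and
add one to the budget. A round puts one token and applies $A$. It then
simulates each step of the machine as in action (ii) above, taking the old
value and putting the new one, and applies $A$ after each step. When the
machine halts, the net takes any number of times, applies $0$, visits the
given state, and starts a new round. If the machine halts, then an exact
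round can be repeated forever with a large enough budget.

Conversely, the sum of the budget, $y$ and $z$ is preserved by all
operations of a round, except that applying $0$ lowers it by $y+z$. Suppose
that $y=\eta$ and $z=\kappa>0$ just before an application of $A$. Then at
most $\eta+\lfloor\kappa/2\rfloor$ takes are possible before the next
matrix, so $z$ remains at least $\lceil\kappa/2\rceil>0$. By induction, $z$
is positive when $0$ is applied, and the sum drops. This can happen in
finitely many rounds only. So a run with infinitely many rounds has one in
which $z=0$ before each application of $A$. That round is an exact
simulation, and the machine halts.
\end{proof}

\section{Conclusion and Perspectives}

For affine nets over a fixed set of matrices, treadmills are the only
obstruction to the termination of \Clover. On classes closed under
doubling, they obstruct every other algorithm as well. For reset/transfer
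matrices, the sets for which the clover is computable although \Clover{}
may diverge are exactly those with one critical rank, and one more
acceleration rule suffices for all of them.

We have not classified computability for a single set of arbitrary matrices
that has a treadmill. Corollary~\ref{cor:two} covers part of that case. We
also give no complexity bounds, since both termination proofs rest on
well-quasi-ordering arguments. Finally, it would be interesting to know
what plays the role of a treadmill in well-structured systems on words or
trees.

\end{document}
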